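\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{physics}

\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\bM}{\overline{\mathcal M}}
\newcommand{\EE}{\mathbb E}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\Mopt}{M_{\mathrm{opt}}}
\newcommand{\Mq}{M_{\mathrm{1q}}}
\newcommand{\Mloc}{M_{\mathrm{loc}}}
\newcommand{\Mna}{M_{\mathrm{na}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Testing between large quantum ensembles with controlled access:\\
one qubit carried between labels suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With controlled access to a quantum ensemble, a tester names a label and receives one copy of the unknown state attached to it. We determine, up to universal constants, how many copies are needed to decide between any two finite-dimensional ensembles with constant error, allowing adaptive choices of labels and unlimited quantum memory. We work in the many-label regime, where different labels carry independent states. This covers finite uniform ensembles whose size exceeds a constant times the squared sample complexity. The answer is a variational problem for the moment operators of a single label, and it is attained by a tester that carries only one qubit from each label to the next. Replacing this qubit by classical memory raises the sample complexity from $M$ to at most $O(M^{3/2})$, and the exponent $3/2$ is attained. For two pure states of infidelity $\delta$, present in proportions $\frac12\pm\theta$, the optimal number of copies is $\Theta(\theta^{-2}+\theta^{-1}\delta^{-1})$. It becomes $\Theta(\theta^{-2}\delta^{-1})$ if either adaptivity or coherence between labels is given up.
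\end{abstract}

\maketitle

Many sources of quantum states are indexed by a classical label. A data point is embedded into a state in quantum machine learning~\cite{schuld,havlicek}, and a seed selects the output of a random circuit. When the labels have no meaning of their own, the source is described by an ensemble. Yao and Zhuang~\cite{yao} formulated hypothesis testing between such ensembles. For labels that arrive at random, they expressed the Bayes error through moment operators and bounded its exponent, which for uniform pure-state ensembles is a function of the Wasserstein distance. The cost of estimating distances between ensembles in the same model was studied in Ref.~\cite{hierarchy}.

Reference~\cite{yao} points to two further directions: the number of samples needed for a constant error, and \emph{controlled access}, in which the tester chooses the labels. For the latter it proposes to optimize the pattern of repeated labels. A tester in control of the labels can do more, however, because it can choose each label after processing the earlier copies. The resulting optimization ranges over all interleavings of the labels and all quantum operations in between.

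There are good reasons to expect that coherence between labels is of no use here. For two known states, the sample complexity is fixed by the fidelity~\cite{cheng}, and measuring each copy separately attains it up to a constant~\cite{fuchs}. The same argument applies to independent labels whenever their pattern is fixed in advance. For classical coins of two nearly equal biases, the cost of estimating their proportion is the number of coins required \emph{times} the cost of identifying one coin, even with adaptivity~\cite{lee}. Quantum memory is known to help in learning high-dimensional states~\cite{chen}, and adaptivity helps for channels with quantum inputs~\cite{harrow}. Amplitude estimation~\cite{brassard} speeds up the estimation of proportions, but it needs queries in superposition.

In this work, we characterize the sample complexity of controlled access for every pair of ensembles in the many-label regime, and we find that this expectation fails. One qubit carried from label to label is as good, up to a constant factor, as any amount of quantum memory. Without that qubit the sample complexity can grow by the power $3/2$, and never by more. The largest gap occurs already for ensembles of two qubit states. There the cost is a \emph{sum} of two terms, one of which is the inverse Wasserstein distance.

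{\em Controlled access to an ensemble.---}
Let $\cH$ be finite dimensional. An ensemble is a probability measure on the density operators of $\cH$. We are given two distinct ensembles $\mu_0,\mu_1$ with equal priors, and we write
\begin{equation}
\cM_h^{(k)}:=\int\rho^{\otimes k}\,d\mu_h(\rho),\quad
\bM^{(k)}:=\frac{\cM_0^{(k)}+\cM_1^{(k)}}2 .
\end{equation}
Under hypothesis $h$, the labels $\ell=1,2,\ldots$ carry states $\rho_\ell$ drawn independently from $\mu_h$ and then held fixed. We call this the \emph{many-label regime}.

A tester alternates between quantum instruments with finitely many outcomes and classical requests. A request for label $\ell$ returns a copy of $\rho_\ell$, and it may depend on all earlier outcomes. The sample complexity $\Mopt$ is the least $M$ for which a tester using at most $M$ copies has Bayes error at most $1/4$. Any other fixed error in $(0,1/2)$ changes it by a constant factor, since a test can be repeated on fresh labels. We define three restricted complexities in the same way.
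\begin{itemize}
\item \emph{One-qubit testers} ($\Mq$) visit the labels in order and never return. On leaving a label they keep one qubit and classical data. The workspace used within a label is unrestricted.
\item \emph{Local testers} ($\Mloc$) have a separate register for each label. The registers start in a product state, and each instrument acts on one of them. Classical communication and returning to a label are allowed.
\item \emph{Nonadaptive testers} ($\Mna$) fix their requests in advance and make any joint measurement. This is the optimization proposed in Ref.~\cite{yao}.
\end{itemize}

For a finite uniform ensemble with $N$ labels in random order, a tester meets a sample drawn without replacement. With at most $M$ requests, this differs from independent sampling by at most $M^2/2N$ in total variation. Each of the four complexities, evaluated for the empirical measures, therefore agrees with its finite-ensemble counterpart up to constants once $N$ exceeds a universal constant times its square. We allow different labels to carry the same state. All constants implied by $O$, $\Omega$ and $\Theta$ below are universal.

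{\em The sample complexity.---}
A \emph{single-label strategy} consists of an integer $K\ge1$ and operators $Q_k^\up,Q_k^\dn,X_k$ on $\cH^{\otimes k}$, $1\le k\le K$, such that
\begin{equation}
\begin{pmatrix}Q_k^\up&X_k\\X_k^\dagger&Q_k^\dn\end{pmatrix}\succeq0,\qquad
\sum_{k=1}^KQ_k^\up=\sum_{k=1}^KQ_k^\dn=I .
\label{eq:strategy}
\end{equation}
Here and below, an operator on the first $k$ copies is extended by the identity on later copies. A strategy describes an interaction between one label and a memory qubit with basis $\ket\up,\ket\dn$. The effect $Q_k^a$ corresponds to stopping after $k$ copies when the memory is in state $a$, and $X_k$ describes the coherence that survives. Define
\begin{align}
z_h&:=\sum_k\Tr\big(X_k\cM_h^{(k)}\big),\notag\\
\bar k&:=\frac12\sum_kk\,\Tr\big[(Q_k^\up+Q_k^\dn)\bM^{(k)}\big],\notag\\
\Delta&:=z_0-z_1,\qquad \gamma:=1-\tfrac12|z_0+z_1| .
\label{eq:parameters}
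\end{align}
Each label multiplies the coherence of the memory by $z_h$ and consumes $\bar k$ copies on average. Thus $|\Delta|$ is the signal per label and $\gamma$ is the loss of coherence. Our main result is the following (see Appendices~\ref{app:achieve} and~\ref{app:converse} for a proof).

\begin{theorem}[Sample complexity with controlled access]
\label{thm:main}
For any two distinct ensembles on a finite-dimensional space, let
\begin{equation}
\cC:=\inf\ \bar k\left(\frac1{|\Delta|}+\frac{\gamma}{|\Delta|^2}\right),
\label{eq:formula}
\end{equation}
where the infimum is over single-label strategies with $\Delta\ne0$. In the many-label regime,
\begin{equation}
\frac{\cC}{16}\le\Mopt\le\Mq\le2304\,\cC .
\end{equation}
\end{theorem}

The states may be mixed, the measures may be continuous, and the constants do not depend on the dimension. The proof supplies a strategy of value at most $16\Mopt$ with $K=\Mopt$, so higher moments are not needed.

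The main step is the lower bound. The bias of any tester is a polynomial in the weight that mixes $\mu_0$ with $\mu_1$, as in the polynomial method~\cite{beals}. If the tester succeeds, this polynomial is large at some \emph{complex} weight. We bound its value there by a single-label semidefinite program in which each copy is discounted by a constant factor. The program is of the kind used for completely bounded norms and quantum strategies~\cite{watrous,gutoski,chiribella}. Its dual solution can be tensored over the labels however they are interleaved, and its primal solution is a one-qubit strategy. A single logical qubit plays a comparable role in the estimation of quantum channels~\cite{zhou}.

{\em The value of the memory qubit.---}
We next ask how much is lost when only classical data pass between labels (see Appendix~\ref{app:local} for a proof).

\begin{theorem}[Removing coherence between labels]
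\label{thm:local}
For any two distinct ensembles on a finite-dimensional space, in the many-label regime,
\begin{equation}
\Mloc=O\big(\Mopt^{3/2}\big).
\end{equation}
\end{theorem}

Simply measuring the qubit after every label gives a quadratic bound. To obtain the exponent $3/2$, we split the signal according to the stopping time. Late stopping is rare, so its contribution can be estimated with small variance. The early contribution is recovered by a different measurement, applied after a sequential filter built from the strategy. The following example shows that the exponent cannot be lowered.

{\em Ensembles of two pure states.---}
Let $\ket{\psi_+}$ and $\ket{\psi_-}$ have infidelity $\delta:=1-|\braket{\psi_+}{\psi_-}|^2>0$. Suppose that a label carries $\psi_+$ with probability $p$ under $\mu_0$ and $q\ne p$ under $\mu_1$, and carries $\psi_-$ otherwise. These are the two-component ensembles of Ref.~\cite{yao}, now with many labels. Their squared Hellinger distance and their Wasserstein distance with infidelity cost are
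\begin{align}
H^2&:=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\notag\\
W&:=|p-q|\,\delta .
\end{align}

\begin{theorem}[Two pure states]
\label{thm:two}
For these ensembles, in the many-label regime,
\begin{align}
\Mopt,\ \Mq&=\Theta\left(\frac1{H^2}+\frac1W\right),\label{eq:two-opt}\\
\Mloc,\ \Mna&=\Theta\left(\frac1{H^2\delta}\right).\label{eq:two-loc}
\end{align}
\end{theorem}

\begin{corollary}[The exponent $3/2$ is optimal]
For $p=\frac12-\theta$, $q=\frac12+\theta$ and $\delta=\theta\in(0,\frac12]$, we have $\Mopt=\Theta(\theta^{-2})$, while $\Mloc$ and $\Mna$ are $\Theta(\theta^{-3})$.
\end{corollary}

Neither adaptivity nor joint measurement helps on its own in this example, but together they give a polynomial gain. Theorem~\ref{thm:two} is proved in Appendix~\ref{app:two}. The protocol behind it is short enough to give here.

Up to phases and a choice of basis, the two states are
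\begin{equation}
\ket{\psi_b^\alpha}=\frac{\ket0+e^{ib\alpha}\ket1}{\sqrt2},\qquad b=\pm1,
\end{equation}
with $\sin^2\alpha=\delta$ and $0<\alpha\le\pi/2$. Write $R(\phi):=\mathrm{diag}(1,e^{i\phi})$. We use the copies as programs for a probabilistic phase gate and correct the failures, an idea from Refs.~\cite{cirac,vidal}.

\begin{lemma}[An exact phase gate from copies]
\label{lem:gate}
For $0<w\le\pi/2$, the gate $R(bw)$ can be applied exactly to a memory qubit, without knowledge of $b$, using on average at most $2+\pi w/\alpha^2$ copies of $\psi_b^\alpha$. The copies are processed one at a time.
\end{lemma}

\begin{proof}
For $0<\beta<\alpha$ there is an isometry $\ket{\psi_b^\alpha}\mapsto\ket*{\psi_b^\beta}\ket{\chi_b}$. Indeed, the required overlap of $\chi_+$ and $\chi_-$ has modulus $\cos\alpha/\cos\beta\le1$. One copy thus yields $\psi_b^\beta$ for any chosen $\beta\in(0,\alpha]$. Apply a CNOT from the memory to this state and measure the latter in the computational basis. The memory undergoes $R(b\beta)$ or $R(-b\beta)$, each with probability $1/2$, and the outcome tells us which.

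Let $y$ be the angle still to be applied, starting from $y=w$. Use $\beta=\min\{\alpha,y,\pi-y\}$ at each step, so that $y$ moves to $y\pm\beta$, and stop when $y\in\{0,\pi\}$. At $y=0$ the gate is $R(bw)$. At $y=\pi$ it is $R(bw)R(\pi)$ for both values of $b$, and we undo $R(\pi)$.

A step lowers $y(\pi-y)$ by $\beta^2$ on average. Hence the mean number of steps with $\beta=\alpha$ is at most $\pi w/\alpha^2$. Every other step ends the walk with probability at least $1/2$, so there are on average at most two of those.
\end{proof}

After $m$ labels, the memory holds the phase $w\sum_\ell b_\ell$ with no measurement noise. For proportions $\frac12\pm\theta$ one takes $m\sim\theta^{-2}$ and $w\sim\theta$. The cost beyond two copies per label is then of order $mw/\delta\sim1/W$.

The same protocol applies to a finite ensemble of any size $N$, with exactly $pN$ or $qN$ labels of type $+$. Visiting all of them with $w=\pi/(2N|p-q|)$ leaves the memory in orthogonal states under the two hypotheses. This decides the test with \emph{zero} error from at most $2N+\pi^2/(2W)$ copies on average.

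{\em Discussions.---}
In the many-label regime, the optimization over all adaptive testers reduces to the single-label problem in Eq.~\eqref{eq:formula}. The proofs of Theorems~\ref{thm:main} and~\ref{thm:local} use only that $\cM_h^{(k)}$ is the marginal of $\cM_h^{(k+1)}$ on the first $k$ systems. Both theorems therefore hold for any two correlated quantum sources of which independent runs can be started and resumed.

Several questions remain. Equation~\eqref{eq:formula} is variational, and we have evaluated it in closed form only for two pure states. We do not know whether one qubit still suffices for general finite ensembles with $N\ll\Mopt^2$, where the correlations between labels become visible. Our results also do not determine the sample complexity under random access.

\clearpage
\onecolumngrid
\appendix

\section{Proof of the upper bound in Theorem~\ref{thm:main}}
\label{app:achieve}

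Throughout the appendices we use the following standard fact~\cite{watrous}. For $A,B\succeq0$,
\begin{equation}
\begin{pmatrix}A&X\\X^\dagger&B\end{pmatrix}\succeq0
\quad\Longleftrightarrow\quad
X=\sqrt A\,Z\sqrt B\ \text{ for some } Z \text{ with }\norm{Z}\le1 .
\label{eq:block}
\end{equation}
The operator norm is $\norm{\cdot}$ and the Hilbert--Schmidt norm is $\norm{\cdot}_2$. Mean numbers of copies are averaged over the two hypotheses unless stated otherwise.

\begin{lemma}[From a statistic to a test]
\label{lem:statistic}
Suppose that an experiment on fresh labels uses $n$ copies on average and returns a real number $Y$. Let $g:=\EE_0Y-\EE_1Y\ne0$ and $v:=\frac12(\EE_0Y^2+\EE_1Y^2)$. Independent repetitions give a test with error at most $1/4$ that uses at most $288\,nv/g^2$ copies.
\end{lemma}

\begin{proof}
Repeat the experiment $r=\lceil32v/g^2\rceil$ times and compare the empirical mean with the midpoint of the two expectations. By Chebyshev's inequality, the Bayes error is at most $4v/(rg^2)\le1/8$. Abort if more than $8rn$ copies would be needed, which by Markov's inequality has probability at most $1/8$. Finally, $g^2\le4v$ gives $r\le36v/g^2$.
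\end{proof}

\paragraph{\textbf{Implementing a strategy.}}
Given a strategy, define for $a\in\{\up,\dn\}$
\begin{equation}
P_k^a:=I-\sum_{j\le k}Q_j^a ,\qquad P_0^a=1 .
\label{eq:continue}
\end{equation}
This operator acts on the first $k$ copies. It is positive, since its extension to $K$ copies equals $\sum_{j>k}Q_j^a$. Because $P_{k-1}^a\otimes I=Q_k^a+P_k^a$, there is an isometry $V_k^a:\cH^{\otimes k}\to\cH^{\otimes k}\otimes\mathbb C^2$ with
\begin{equation}
V_k^a\Big(\sqrt{P_{k-1}^a}\otimes I\Big)=\sqrt{Q_k^a}\otimes\ket{\mathrm{stop}}+\sqrt{P_k^a}\otimes\ket{\mathrm{go}} .
\label{eq:filter}
\end{equation}
On receiving copy $k$, apply $V_k^a$ controlled on the memory state $a$, and measure the flag. Request another copy only if the flag reads ``go''. By induction, the Kraus operator for stopping at $k$ is $\sum_a\ketbra a\otimes\sqrt{Q_k^a}$.

Write $X_k=\sqrt{\smash[b]{Q_k^\up}}\,Z_k\sqrt{\smash[b]{Q_k^\dn}}$ by Eq.~\eqref{eq:block}. The isometries $U_k^\up:\xi\mapsto\xi\oplus0$ and $U_k^\dn:\xi\mapsto Z_k\xi\oplus(I-Z_k^\dagger Z_k)^{1/2}\xi$ satisfy $U_k^{\up\dagger}U_k^\dn=Z_k$. After stopping, apply $U_k^a$ controlled on $a$, and discard everything except the memory qubit.

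Averaged over the outcomes and the state of the label, this operation preserves the populations of the memory and multiplies its $(\dn,\up)$ matrix element by $z_h$. When the two populations are equal, it uses $\bar k$ copies on average. The upper bound in Theorem~\ref{thm:main} now follows from the next lemma.

\begin{lemma}[Accumulating the signal]
\label{lem:accumulate}
Suppose that an operation on one fresh label preserves the populations of the memory qubit and multiplies its coherence by $z_h$, with $z_0\ne z_1$. Suppose also that it uses at most $\bar k$ copies on average whenever the populations are equal. With $\Delta$ and $\gamma$ as in Eq.~\eqref{eq:parameters}, $\Mq\le2304\,\bar k(|\Delta|+\gamma)/|\Delta|^2$.
\end{lemma}

\begin{proof}
A known phase rotation makes $(z_0+z_1)/2=1-\gamma$. Put $u:=|\Delta|+\gamma$ and $m:=\lceil1/(2u)\rceil$. Then $|z_h|\le1$ and $|z_h-1|\le u$. Every product $z_0^jz_1^{m-1-j}$ is therefore within $(m-1)u\le1/2$ of $1$, and
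\begin{equation}
|z_0^m-z_1^m|=|\Delta|\,\Big|\sum_{j=0}^{m-1}z_0^jz_1^{m-1-j}\Big|\ge\frac{m|\Delta|}2 .
\end{equation}
Prepare $(\ket\up+\ket\dn)/\sqrt2$, pass it through $m$ independent labels, and measure an equatorial Pauli operator. The outcome $Y=\pm1$ has mean $\Re(e^{i\phi}z_h^m)$, where $\phi$ is ours to choose. Lemma~\ref{lem:statistic} applies with $n\le m\bar k$, $v=1$ and $g\ge m|\Delta|/2$. It gives at most $1152\,\bar k/(m|\Delta|^2)\le2304\,\bar ku/|\Delta|^2$ copies.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:main}}
\label{app:converse}

\begin{lemma}[Extracting a single-label strategy]
\label{lem:extract}
If some tester has error at most $1/4$ with at most $M$ copies, then there is a single-label strategy with $K=M$ such that
\begin{equation}
\gamma<2|\Delta|,\qquad 1\le\bar k\le\tfrac{16}3M|\Delta| .
\label{eq:extract}
\end{equation}
\end{lemma}

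Substituting Eq.~\eqref{eq:extract} into Eq.~\eqref{eq:formula} gives $\cC\le16M$, which is the lower bound in Theorem~\ref{thm:main}.

\begin{proof}
We first show that the bias of the tester is large at a complex mixing weight. We then show that a single-label semidefinite program has value greater than one, and read off the strategy from its solution.

\paragraph{\textbf{The bias polynomial.}}
Number the labels in order of first use. We may imagine that $M$ copies of each of $M$ labels are laid out in advance, and that the tester takes the copies of each label in order. The tester is then a measurement on these $M^2$ systems, defined for arbitrary input states. Let $T_{\mathbf k,j}\succeq0$ be the effect for taking exactly $\mathbf k=(k_1,\ldots,k_M)$ copies and answering $j\in\{0,1\}$. It acts only on the first $k_\ell$ copies of each label $\ell$. Moreover $\sum_{\mathbf k,j}T_{\mathbf k,j}=I$, and only vectors with $\sum_\ell k_\ell\le M$ occur.

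For $s\in\mathbb C$, define
\begin{equation}
C_k(s):=\bM^{(k)}+s\big(\cM_0^{(k)}-\cM_1^{(k)}\big),\qquad
f(s):=\sum_{\mathbf k}\Tr\Big[(T_{\mathbf k,0}-T_{\mathbf k,1})\bigotimes_{\ell=1}^MC_{k_\ell}(s)\Big],
\end{equation}
with $C_0=1$. The values $s=\pm\frac12$ correspond to the two hypotheses. If $P_e$ is the Bayes error, then $f(\frac12)-f(-\frac12)=2-4P_e\ge1$. The odd part of the polynomial $f$ vanishes at $0$ and is at least $\frac12$ at $s=\frac12$. By the Schwarz lemma, its maximum modulus on $|s|=2$ is at least $2$. Hence there is an $s$ with
\begin{equation}
|s|=2,\qquad |f(s)|\ge2 .
\label{eq:large}
\end{equation}
Fix this $s$ and write $C_k=C_k(s)$.

\paragraph{\textbf{The semidefinite program.}}
Let $\kappa:=1/(2M)$ and
\begin{equation}
\nu:=\max\ \Re\sum_{k=1}^Me^{-\kappa k}\Tr(X_kC_k),
\label{eq:primal}
\end{equation}
where the maximum is over strategies with $K=M$. The feasible set is compact, and $Q_k^\up=Q_k^\dn=I/M$, $X_k=0$ is strictly feasible. By Slater's theorem~\cite{watrous}, the dual optimum is attained and equals $\nu$. Introducing multipliers $\sigma^a/2$ for the two normalization constraints, the dual reads
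\begin{equation}
\nu=\min\ \tfrac12\big(\Tr\sigma^\up+\Tr\sigma^\dn\big)
\quad\text{subject to}\quad
\begin{pmatrix}\sigma_k^\up&-e^{-\kappa k}C_k^\dagger\\-e^{-\kappa k}C_k&\sigma_k^\dn\end{pmatrix}\succeq0,\quad1\le k\le M .
\label{eq:dual}
\end{equation}
Here $\sigma^a$ is Hermitian on $\cH^{\otimes M}$, and $\sigma_k^a$ is its partial trace over the last $M-k$ copies.

We claim that $\nu>1$. Suppose that $\nu\le1$, and take an optimal dual pair. The constraint for $k=M$ shows that both operators are positive, and they are nonzero because $\Tr C_M=1$. The product of their traces is at most $\nu^2\le1$. After normalizing both to unit trace, Eq.~\eqref{eq:block} therefore still gives
\begin{equation}
C_k=e^{\kappa k}\sqrt{\sigma_k^\dn}\,Z_k\sqrt{\sigma_k^\up},\qquad\norm{Z_k}\le1 .
\label{eq:factor}
\end{equation}
This also holds for $k=0$, with $\sigma_0^a=Z_0=1$.

Put $\sigma_{\mathbf k}^a:=\bigotimes_\ell\sigma_{k_\ell}^a$. We take the tensor product of Eq.~\eqref{eq:factor} over the labels and apply the Cauchy--Schwarz inequality, first to each trace and then to the sum:
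\begin{equation}
|f(s)|\le e^{\kappa M}\sum_{\mathbf k,j}\sqrt{\Tr\big(T_{\mathbf k,j}\sigma_{\mathbf k}^\up\big)\Tr\big(T_{\mathbf k,j}\sigma_{\mathbf k}^\dn\big)}
\le e^{1/2}\prod_{a\in\{\up,\dn\}}\Big[\sum_{\mathbf k,j}\Tr\big(T_{\mathbf k,j}\sigma_{\mathbf k}^a\big)\Big]^{1/2}.
\end{equation}
Each sum in brackets is the total probability of all outcomes when the tester is run on $(\sigma^a)^{\otimes M}$, so it equals $1$. Thus $|f(s)|\le e^{1/2}<2$, contradicting Eq.~\eqref{eq:large}.

\paragraph{\textbf{The strategy.}}
Take a maximizer in Eq.~\eqref{eq:primal} and replace each $X_k$ by $e^{-\kappa k}X_k$. By Eq.~\eqref{eq:block}, this is again a strategy. With $\bar z:=(z_0+z_1)/2$, its parameters satisfy
\[
1<\nu=\Re(\bar z+s\Delta)\le1-\gamma+2|\Delta| ,
\]
so $\gamma<2|\Delta|$. Let $\pi_k:=\frac12\Tr[(Q_k^\up+Q_k^\dn)\bM^{(k)}]$, a probability distribution on $\{1,\ldots,M\}$ with mean $\bar k\ge1$. Before the replacement, Eq.~\eqref{eq:block} gives $|\Tr(X_k\bM^{(k)})|\le\pi_k$. Since $e^{-x}\le1-3x/4$ on $[0,\frac12]$, we get
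\[
1-\gamma=|\bar z|\le\sum_ke^{-\kappa k}\pi_k\le1-\frac{3\bar k}{8M}.
\]
Therefore $\bar k\le\frac83M\gamma\le\frac{16}3M|\Delta|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Take the strategy of Lemma~\ref{lem:extract} with $M=\Mopt$. Multiply all $X_k$ by a common phase so that $(z_0+z_1)/2=1-\gamma$. Set
\begin{equation}
\eta:=\sqrt{|\Delta|/2}\le1,\qquad L:=\lceil\bar k/\eta\rceil,\qquad\epsilon:=\bar k/L\in[\eta/2,\eta].
\end{equation}
By appending zero operators we may assume $K\ge L$. Equation~\eqref{eq:extract} gives $\gamma\le4\eta^2$ and
\begin{equation}
\frac{\bar k}{\eta^3}\le\Big(\frac{\bar k}{\eta^2}\Big)^{3/2}\le\Big(\frac{32}3\Mopt\Big)^{3/2}.
\end{equation}
By Lemma~\ref{lem:statistic}, it suffices to find an experiment on a single label with $nv/g^2=O(\bar k/\eta^3)$.

Let $X_\le:=\sum_{k\le L}X_k$, $X_>:=\sum_{k>L}X_k$ and $X:=X_\le+X_>$, and split $\Delta=\Delta_\le+\Delta_>$ accordingly. Since $|\Delta|=2\eta^2$, one of the two parts has modulus at least $\eta^2$. With $P_k^a$ as in Eq.~\eqref{eq:continue}, Markov's inequality gives
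\begin{equation}
\tfrac12\Tr\big[(P_L^\up+P_L^\dn)\bM^{(L)}\big]\le\epsilon .
\label{eq:rare}
\end{equation}

\paragraph{\textbf{Late signal, $|\Delta_>|\ge\eta^2$.}}
Run the strategy once, using a fresh qubit in the state $(\ket\up+\ket\dn)/\sqrt2$ that belongs to this label's register. If it takes more than $L$ copies, let $Y$ be the outcome of an equatorial Pauli measurement on the qubit. Otherwise set $Y=0$. A suitable Pauli direction gives $g=|\Delta_>|$, while $n=\bar k$ and $v\le\epsilon$. Hence $nv/g^2\le\bar k/\eta^3$.

\paragraph{\textbf{Early signal, $|\Delta_\le|\ge\eta^2$.}}
Define
\begin{equation}
A_0:=1,\qquad A_k:=\tfrac13\big(\epsilon I+P_k^\up+P_k^\dn\big)\quad(1\le k\le L),\qquad A:=A_L .
\end{equation}
These operators satisfy $A_{k-1}\otimes I\succeq A_k\succ0$. Apply the construction of Eq.~\eqref{eq:filter} without a control qubit, with $A_k$ in place of $P_k^a$ and $A_{k-1}\otimes I-A_k$ in place of $Q_k^a$. If all $L$ flags read ``go'', the Kraus operator is $\sqrt A$. The mean number of copies is
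\begin{equation}
n=\sum_{k=0}^{L-1}\Tr\big(A_k\bM^{(k)}\big)\le1+\tfrac13(\epsilon L+2\bar k)\le2\bar k .
\end{equation}

Let $S_h:=\sqrt A\,\cM_h^{(L)}\sqrt A$ and $\bar S:=(S_0+S_1)/2$. Since $S_0-S_1$ is supported on the support of $\bar S$, there is a Hermitian $\Lambda$ with $S_0-S_1=\frac12(\Lambda\bar S+\bar S\Lambda)$. Measure $\Lambda$ when the filter succeeds, and set $Y=0$ when it fails. This experiment has
\begin{equation}
g=v=J:=\Tr(\Lambda^2\bar S).
\end{equation}

It remains to bound $J$ from below. The operator $G:=\frac12A^{-1/2}\Lambda A^{1/2}$ acts on the first $L$ copies and satisfies
\begin{equation}
\cM_0^{(L)}-\cM_1^{(L)}=G\bM^{(L)}+\bM^{(L)}G^\dagger,\qquad \Tr\big(AG\bM^{(L)}G^\dagger\big)=J/4 .
\label{eq:G}
\end{equation}
Write $\omega:=\bM^{(K)}$. The definition of $A$ and Eq.~\eqref{eq:rare} imply, for $a\in\{\up,\dn\}$,
\begin{equation}
\norm{G\sqrt\omega}_2^2\le\frac{3J}{4\epsilon},\qquad
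\norm{\sqrt{P_L^a}\,G\sqrt\omega}_2^2\le\frac{3J}4,\qquad
\norm{\sqrt{P_L^a}\sqrt\omega}_2^2\le2\epsilon .
\label{eq:three}
\end{equation}
Summing the blocks in Eq.~\eqref{eq:strategy} over all $k$ shows that $\norm X\le1$. Together with $\Tr(X\omega)=1-\gamma$, this gives
\begin{equation}
\norm{(X-I)\sqrt\omega}_2^2\le2\gamma,\qquad\norm{\sqrt\omega\,(X-I)}_2^2\le2\gamma .
\label{eq:near-identity}
\end{equation}
Summing the blocks over $k>L$ shows that $X_>=\sqrt{\smash[b]{P_L^\up}}\,Z\sqrt{\smash[b]{P_L^\dn}}$ for a contraction $Z$.

The difference of the two moments is traceless, and both $X_\le-I$ and $G$ act on the first $L$ copies. Equation~\eqref{eq:G} therefore yields
\begin{equation}
\Delta_\le=\Tr\big[(X_\le-I)(G\omega+\omega G^\dagger)\big]
=\Tr\big[(X-I)(G\omega+\omega G^\dagger)\big]-\Tr\big[X_>(G\omega+\omega G^\dagger)\big].
\end{equation}
We apply the Cauchy--Schwarz inequality to each of the four terms, using Eqs.~\eqref{eq:three} and~\eqref{eq:near-identity}:
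\begin{equation}
|\Delta_\le|\le2\sqrt{2\gamma}\sqrt{\frac{3J}{4\epsilon}}+2\sqrt{2\epsilon}\sqrt{\frac{3J}4}
=\sqrt{6J}\Big(\sqrt{\gamma/\epsilon}+\sqrt\epsilon\Big)\le4\sqrt{6J\eta}.
\end{equation}
Since $|\Delta_\le|\ge\eta^2$, we obtain $J\ge\eta^3/96$. Thus $nv/g^2=n/J\le192\,\bar k/\eta^3$, which completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

By exchanging the states and the hypotheses if necessary, we may assume $p+q\le1$ and $p<q$. Then $H^2=\Theta\big((q-p)^2/(p+q)\big)$. For two probability distributions, write $d(P,P'):=\big[\sum_\tau(\sqrt{P(\tau)}-\sqrt{P'(\tau)})^2\big]^{1/2}$. This is an upper bound on their total variation distance. A test with error at most $1/4$ requires total variation distance at least $1/2$.

\paragraph{\textbf{Upper bounds.}}
Apply Lemma~\ref{lem:gate} with $\sin w=(q-p)/(p+q)$. The coherence is multiplied by $z_0=pe^{iw}+(1-p)e^{-iw}$, or by the same expression with $q$. With $r:=(p+q)/2$,
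\[
|\Delta|=2(q-p)\sin w,\qquad
\gamma\le1-\tfrac14|z_0+z_1|^2=4r(1-r)\sin^2w\le|\Delta| .
\]
Lemma~\ref{lem:accumulate}, together with $w\le\frac\pi2\sin w$ and $\alpha^2\ge\delta$, gives
\begin{equation}
\Mq=O\Big(\frac{2+\pi w/\alpha^2}{(q-p)\sin w}\Big)=O\Big(\frac1{H^2}+\frac1W\Big).
\end{equation}

For Eq.~\eqref{eq:two-loc}, take one copy from each label and perform unambiguous discrimination~\cite{ivanovic}. This reveals the type with probability $1-\sqrt{1-\delta}\ge\delta/2$, the same for both types. The outcome distributions satisfy $d^2\ge\delta H^2/2$, so $O(1/(H^2\delta))$ labels suffice. This tester is both local and nonadaptive.

\paragraph{\textbf{A bound for a single stream of copies.}}

\begin{lemma}
\label{lem:stream}
Suppose that a protocol adaptively takes a bounded number of copies from a stream, all equal to $\psi_+$ or all equal to $\psi_-$. Let its classical record $\tau$, with laws $P_\pm$, determine the number $k$ of copies taken. Then
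\[
d(P_+,P_-)^2\le120\,\delta\,\min\{\EE_+k,\EE_-k\}.
\]
\end{lemma}

\begin{proof}
Write $d=d(P_+,P_-)$. By symmetry it is enough to prove $d^2\le120u$ with $u:=\delta\,\EE_+k$. Records with $k=0$ have the same probability under both laws, so $d^2\le2P_+(k\ge1)$. This settles the case $\delta\ge1/2$.

Let $\delta<1/2$, and choose phases so that $a:=\braket{\psi_+}{\psi_-}=\sqrt{1-\delta}$. Put $L:=\lceil1/\delta\rceil$. For $k\le L$ we have $a^{-k}\le e^{\delta k}\le\min\{1+3\delta k,5\}$, because $\delta L\le3/2$. Merge all records with $k\ge L$ into one outcome $*$. The effect of a record with $k<L$ acts on the first $k$ copies, and hence the effect of $*$ acts on the first $L$. These effects sum to the identity. We take the matrix element of this identity between $\psi_+^{\otimes L}$ and $\psi_-^{\otimes L}$, divide by $a^L$, and apply the Cauchy--Schwarz inequality to each term:
\[
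1\le\sum_{\tau:\,k<L}a^{-k}\sqrt{P_+(\tau)P_-(\tau)}+a^{-L}\sqrt{P_+(*)P_-(*)} .
\]
Let $t:=\min\{1,\delta k\}$, which equals $1$ on $*$, and let $\sum'$ run over the merged outcomes. Then
\[
\frac{d^2}2\le1-\sum_{\tau:\,k<L}\sqrt{P_+P_-}\le5{\sum}'t\sqrt{P_+P_-}
\le5\Big(\EE_+t+d\sqrt{\EE_+t^2}\Big)\le5\big(u+d\sqrt u\big).
\]
The third inequality uses $\sqrt{P_-}\le\sqrt{P_+}+|\sqrt{P_+}-\sqrt{P_-}|$ and the fact that merging outcomes cannot increase $d$. Since $10d\sqrt u\le d^2/2+50u$, we conclude that $d^2\le120u$.
\end{proof}

\paragraph{\textbf{Lower bound for arbitrary testers.}}
A tester with $M$ copies can be simulated from the types of $M$ labels. The two laws of these types satisfy $d^2\le MH^2$, so $\Mopt=\Omega(1/H^2)$.

For the second term, couple the hypotheses as follows. Draw the types under $\mu_0$. Place each label of type $-$ in a set $D$ independently with probability $(q-p)/(1-p)\le2(q-p)$. Changing the labels in $D$ to type $+$ produces the law under $\mu_1$.

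Given the original types and $D$, the copies requested from $D$ form a single stream, equal to $\psi_-$ under hypothesis $0$ and to $\psi_+$ under hypothesis $1$. All other copies agree. Given the original types, the run under hypothesis $0$ is independent of $D$. It therefore takes on average at most $2(q-p)M$ copies from the stream. By Lemma~\ref{lem:stream}, convexity of the total variation distance, and Jensen's inequality, the two laws of the record are within $\sqrt{240\,WM}$ in total variation. Hence $\Mopt=\Omega(1/W)$, which proves Eq.~\eqref{eq:two-opt}.

\paragraph{\textbf{Lower bound for local testers.}}
Let each of the $M$ labels have type $+$ with probability $r\in(0,1)$, and let $P_r$ be the law of the full record. For a local tester, the likelihood of any partial record is a product of factors, each depending on the type of one label. The posterior on the types is therefore a product. Let $r_\ell$ be the posterior probability that label $\ell$ has type $+$. Then
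\[
\partial_r\log P_r(\tau)=\frac{\sum_\ell(r_\ell-r)}{r(1-r)} .
\]
As the record grows, each $r_\ell$ is a martingale, and each instrument changes at most one of them. Orthogonality of martingale increments gives $\EE\big(\sum_\ell(r_\ell-r)\big)^2=\sum_\ell\EE(r_\ell-r)^2$.

Let $P_{\ell,\pm}$ be the law of the record given the type of label $\ell$. By Bayes' rule, $r_\ell-r=r(1-r)(P_{\ell,+}-P_{\ell,-})/P_r$. The Fisher information of $P_r$ thus satisfies
\begin{equation}
\mathcal I(r)=\sum_\ell\sum_\tau\frac{(P_{\ell,+}-P_{\ell,-})^2}{rP_{\ell,+}+(1-r)P_{\ell,-}}
\le\sum_\ell\frac{d(P_{\ell,+},P_{\ell,-})^2}{r(1-r)}
\le\frac{120\,\delta M}{r(1-r)} .
\end{equation}
The first inequality uses $r(1-r)(\sqrt x+\sqrt y)^2\le rx+(1-r)y$. For the second, apply Lemma~\ref{lem:stream} to label $\ell$, with the other labels simulated inside the protocol. The smaller of the two conditional means of $k_\ell$ is at most its mean under $P_r$, and $\sum_\ell k_\ell\le M$. Integrating over $r$,
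\begin{equation}
d(P_p,P_q)\le\frac12\int_p^q\sqrt{\mathcal I(r)}\,dr
\le\sqrt{120\,\delta M}\,\big(\arcsin\sqrt q-\arcsin\sqrt p\big)=O\big(H\sqrt{\delta M}\big).
\label{eq:local-hellinger}
\end{equation}
Hence $\Mloc=\Omega(1/(H^2\delta))$.

\paragraph{\textbf{Lower bound for nonadaptive testers.}}
For a fixed pattern $(k_\ell)$, the two states are $\bigotimes_\ell\cM_h^{(k_\ell)}$. Let $F$ be their fidelity, defined by $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$. It is multiplicative over the labels. On each label there is a measurement whose outcome distributions have the same fidelity as the two moments~\cite{fuchs}. These measurements form a local tester, so Eq.~\eqref{eq:local-hellinger} gives $2(1-F)=O(H^2\delta M)$. The trace distance of the two states is at most $\sqrt{2(1-F)}$. Therefore $\Mna=\Omega(1/(H^2\delta))$, which proves Eq.~\eqref{eq:two-loc}. \hfill$\square$

\end{document}
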